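# On the explosion rate of the maximum bias function of scale M-estimates: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxbias curve of a scale M-estimate explodes as the fraction of contamination, $\epsilon$, approaches the explosion breakdown point, $b$. Berrendero, Romo and Zamar (1995) showed, for light-tailed models, that it grows as an explicit multiple of $(b-\epsilon)^{-1/k}$ when the bounded, monotone score function has local order $k$ at zero. We prove this theorem in a few lines from the definition of the estimate, by finding the sign of the estimating equation at a trial scale. The only condition needed on the model is a finite $k$th moment, and this condition is necessary. For models whose failure rate stays away from zero at infinity, we also give short derivations of the breakdown rate for scores that vanish near zero and, starting from the usual maxbias equation, for location M-estimates.

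## 1. Introduction

Let the observations have a distribution in the neighborhood

$$V_\epsilon=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ arbitrary}\},\qquad 0\le\epsilon<1,$$

of a central model $F_0$. For nonnegative data, the scale M-estimate with score function $\chi$ corresponds to the functional

$$S(F)=\inf\{s>0:\ E_F\,\chi(Y/s)<b\}. \tag{1}$$

The worst effect of outliers on $S$ is recorded by the explosion maxbias curve

$$B^+_\chi(\epsilon)=\sup_{F\in V_\epsilon}S(F).$$

Maximum asymptotic bias goes back to Huber (1964). For scale M-estimates with $\sup\chi=1$, Martin and Zamar (1989) obtained, under regularity conditions,

$$B_\chi^+(\epsilon)=h_\chi^{-1}(\delta),\qquad\text{where}\quad h_\chi(s)=E_0\,\chi(Y/s),\quad \delta=\frac{b-\epsilon}{1-\epsilon}, \tag{2}$$

and $E_0$ is expectation under $F_0$. The curve thus explodes at $\epsilon=b$. Berrendero, Romo and Zamar (1995), hereafter BRZ, asked how fast it does so.

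**Example 1.** Under the folded normal model, BRZ compare the scores

$$\chi_L(y)=\min(y/1.470,\,1)\quad\text{and}\quad\chi_H(y)=\min(y^2/1.041^2,\,1).$$

Both have $b=0.5$ and their gross error sensitivities are close, but $\chi_L$ has a far larger maxbias when $\epsilon$ is near $0.5$.

The main result of BRZ, their Theorem 1, accounts for the difference: for light-tailed models, a score that behaves as $y^k$ at zero has a maxbias of order $\delta^{-1/k}$. Their proof cuts the integral $h_\chi(s)$ at a point proportional to $s$. The inner part is handled by a Taylor expansion, with dominated convergence for the remainder. The outer part is handled by assumptions on the failure rate and on the exponential decay of the density. The result is then carried over to $B_\chi^+$ through (2).

The proof given here uses neither formula (2), nor a splitting of the integral, nor a tail estimate. We insert the trial scale $s=t\delta^{-1/k}$ in (1). A single passage to the limit turns the worst-case estimating equation into $(C/t)^k-1=0$, for an explicit constant $C$. The sign of the left side tells us on which side of the trial scale the maxbias lies.

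Both ingredients are known in other settings. Locating the root of a monotone equation by its signs is the classical consistency argument for M-estimates (Huber, 1964). The domination we use is the familiar one for the Pareto-tail case of Breiman's (1965) lemma on products of independent variables; see Jessen and Mikosch (2006) and Denisov and Zwart (2007). Our contribution is to apply them directly to (1). The work of BRZ was continued by Berrendero, Mazzi, Romo and Zamar (1998) and Berrendero and Zamar (1999). We have not had access to the text of those two articles, so our comparisons refer to the 1995 paper.

Section 2 states the theorem and its consequences, and then treats scores that vanish near zero. Section 3 turns to location M-estimates, and Section 4 contains some closing comments. Proofs are in the Appendix.

## 2. Breakdown rate for scale M-estimates

In this section $F_0$ is a distribution on $(0,\infty)$ and $H$ ranges over the distributions on $[0,\infty)$. We keep the notation $\delta=(b-\epsilon)/(1-\epsilon)$.

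**Assumption 1.** *The function $\chi$ is nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(\infty)=1$, and $0<b<1$.*

For two scores with the same $b$, the relative explosion breakdown rate is

$$RBR^+(\chi_1,\chi_2)=\lim_{\epsilon\uparrow b}\frac{B^+_{\chi_1}(\epsilon)}{B^+_{\chi_2}(\epsilon)}.$$

The explosion breakdown rate is $BR^+(\chi)=RBR^+(\chi,\chi_a)$, where the baseline is the jump function $\chi_a(y)=1\{y\ge a\}$ with $a=F_0^{-1}(1-b)$.

### 2.1 Scores of finite local order

A score has *local order* $k$, with coefficient $r>0$, if $\chi(y)/y^k\to r$ as $y\downarrow0$. For smooth scores, $r=\chi^{(k)}(0+)/k!$. The theorem also allows $r=0$, so that it applies to the baseline.

**Theorem 1.** *Let Assumption 1 hold and let $k>0$ be real. Suppose that $\chi(y)/y^k\to r\in[0,\infty)$ as $y\downarrow0$, and that $E_0Y^k<\infty$. Then*

$$\lim_{\epsilon\uparrow b}\left(\frac{b-\epsilon}{1-\epsilon}\right)^{1/k}B^+_\chi(\epsilon)=C_k(\chi),\qquad\text{where}\quad C_k(\chi)=\left(r\,E_0Y^k\right)^{1/k}. \tag{3}$$

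REMARK 1. This contains Theorem 1 of BRZ. Their exponential bound on the density makes all moments finite. Their choice $b=E_0\chi(Y)$ lies in $(0,1)$, because their $F_0$ is strictly increasing and $0<\chi<1$ just to the right of zero. Their conditions on the failure rate and on the continuity of $\chi$ are not needed. The extensions in their Remarks 1 and 2 are covered too: for real data and an even score one replaces $Y$ by $|Y|$, and $k$ need not be an integer.

REMARK 2. The moment condition cannot be weakened. If $r>0$ and $E_0Y^k=\infty$, the limit in (3) is infinite.

**Corollary 1.** *Let $\chi_1$ and $\chi_2$ satisfy Assumption 1 with the same $b$, and have local orders $k_i$ and coefficients $r_i>0$. Suppose that $E_0Y^{k_i}<\infty$ for $i=1,2$.*

*(a) If $k_1=k_2=k$, then $RBR^+(\chi_1,\chi_2)=(r_1/r_2)^{1/k}$.*

*(b) If $k_1<k_2$, then $RBR^+(\chi_1,\chi_2)=\infty$.*

*(c) $BR^+(\chi_i)=\infty$ for $i=1,2$.*

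This recovers Corollaries 1 and 2 of BRZ.

**Example 1.** *(Continued)* Here $E_0Y=\sqrt{2/\pi}$ and $E_0Y^2=1$. With the constants rounded,

$$B^+_{\chi_L}(\epsilon)\sim0.543\,\delta^{-1},\qquad B^+_{\chi_H}(\epsilon)\sim0.961\,\delta^{-1/2}.$$

The same exponents hold under a folded Student model with more than two degrees of freedom, which the hypotheses of BRZ exclude.

### 2.2 Scores that vanish near zero

For these scores the growth of the maxbias is governed by the upper quantiles of the model. Write $\bar F_0=1-F_0$ and $q(u)=F_0^{-1}(1-u)$.

**Assumption 2.** *The distribution $F_0$ has a density $f_0$, increases strictly on $(0,\infty)$, and satisfies $\liminf_{x\to\infty}f_0(x)/\bar F_0(x)>0$.*

The next statement is Theorem 2 of BRZ, without their requirement that the density be decreasing.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $m=\sup\{y:\chi(y)=0\}>0$. Then $B^+_\chi(\epsilon)/q(\delta)\to1/m$ as $\epsilon\uparrow b$, and $BR^+(\chi)=a/m$.*

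## 3. Breakdown rate for location M-estimates

Now let $F_0$ be a distribution on the real line, symmetric about zero, and take $b=1/2$ in the definition of $\delta$. Given a score $\psi$ and an auxiliary dispersion functional $D$, the location M-functional is

$$T(F)=\inf\{t:\ E_F\,\psi[(Y-t)/D(F)]<0\}.$$

Let $B_\psi(\epsilon)$ and $D^+(\epsilon)$ be the suprema of $|T(F)|$ and $D(F)$ over $V_\epsilon$. BRZ start from the maxbias equation of Martin and Zamar (1993). We start from the same equation and list it as a hypothesis.

**Assumption 3.** *The function $\psi$ is odd and nondecreasing, with $\psi(\infty)=1$. For $0<\epsilon<1/2$, we have $0<D^+(\epsilon)<\infty$ and*

$$E_0\,\psi\!\left(\frac{B_\psi(\epsilon)-Y}{D^+(\epsilon)}\right)=\frac{\epsilon}{1-\epsilon}. \tag{4}$$

The baselines are the median, with maxbias $q(\delta)$, and the SHORTH, with explosion maxbias $c\,q(\delta/2)$, where $c=1/F_0^{-1}(3/4)$. Thus

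$$BR(\psi)=\lim_{\epsilon\uparrow1/2}\frac{B_\psi(\epsilon)}{q(\delta)},\qquad BR^+(D)=\lim_{\epsilon\uparrow1/2}\frac{D^+(\epsilon)}{c\,q(\delta/2)}.$$

Put $A=\inf\{y:\psi(y)=1\}$, with $A=\infty$ if $\psi$ never reaches one.

**Theorem 3.** *Let $F_0$ be symmetric and let Assumptions 2 and 3 hold. Suppose that $BR^+(D)$ exists in $[0,\infty]$ and that the product $A\cdot BR^+(D)$ is not of the indeterminate form $0\cdot\infty$ or $\infty\cdot0$. Then*

$$BR(\psi)=1+cA\,BR^+(D).$$

For finite $A$, Theorem 7 of BRZ places $BR(\psi)$ between $\max\{1,cA\,BR^+(D)\}$ and $1+cA\,BR^+(D)$, so Theorem 3 says that their upper bound is the exact value. For $A=\infty$ they obtain $BR(\psi)=\infty$, by an argument that, like ours, needs $BR^+(D)>0$. In view of the later articles mentioned in the Introduction, we claim no priority for the exact value.

## 4. Concluding remarks

The proof of Theorem 1 explains the form of its constant. Near breakdown the scale is so large that the uncontaminated data meet the score only near zero. After rescaling, the estimating equation becomes $E_0[r(Y/t)^k]=1$, whose root is $r^{1/k}$ times the $L^k$ norm of $Y$.

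We have not identified the rate when that norm is infinite. A right-continuous $\chi$ is the distribution function of a variable $Z$, which may be taken independent of $Y$, and then $h_\chi(s)=P(Y/Z\ge s)$. This is the link with Breiman's lemma, and it suggests the theory of tails of products as the tool for that case.

## Appendix. Proofs

**Proof of Theorem 1:** Write $C=C_k(\chi)$ and $\lambda=\delta^{1/k}$, so that $\lambda\to0$ as $\epsilon\uparrow b$. Fix $t>0$. The ratio $\chi(y)/y^k$ has a finite limit at zero and is at most $y^{-k}$, so it is bounded on $(0,\infty)$, say by $M$. Hence $\lambda^{-k}\chi(\lambda Y/t)$ is dominated by $M(Y/t)^k$, and it tends to $r(Y/t)^k$.

The supremum of $E_H\chi(\lambda Y/t)$ over $H$ is $\chi(\infty)=1$. Therefore, by dominated convergence,

$$
\begin{aligned}
\sup_{F\in V_\epsilon}\frac{E_F\,\chi(\lambda Y/t)-b}{b-\epsilon}
&=\frac{(1-\epsilon)E_0\,\chi(\lambda Y/t)+\epsilon-b}{b-\epsilon}\\
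&=E_0\!\left[\lambda^{-k}\chi(\lambda Y/t)\right]-1\ \longrightarrow\ (C/t)^k-1.
\end{aligned}\tag{5}
$$

If $t>C$, the limit is negative. For $\epsilon$ near $b$, every $F\in V_\epsilon$ then has $E_F\chi(\lambda Y/t)<b$, and so $S(F)\le t/\lambda$ by (1). Thus $\lambda B^+_\chi(\epsilon)\le t$.

If $t<C$, the limit is positive. For $\epsilon$ near $b$, some $F\in V_\epsilon$ then has $E_F\chi(\lambda Y/t)>b$, and so $S(F)\ge t/\lambda$ because $\chi$ is nondecreasing. Thus $\lambda B^+_\chi(\epsilon)\ge t$.

Since $t>0$ is arbitrary, $\lambda B^+_\chi(\epsilon)\to C$. ∎

**Proof of Remark 2:** By Fatou's lemma, the limit in (5) is now $+\infty$ for every $t>0$. The second case above therefore applies to every $t$. ∎

**Proof of Corollary 1:** All the curves are positive, since $E_0\chi(Y/s)\to1>b$ as $s\to0$. Theorem 1 gives $B^+_{\chi_i}(\epsilon)\sim C_{k_i}(\chi_i)\,\delta^{-1/k_i}$ with positive constants, and (a) and (b) follow by division. Applied to $\chi_a$ with $r=0$, it gives $\delta^{1/k_i}B^+_{\chi_a}(\epsilon)\to0$, which proves (c). ∎

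Like BRZ, we prove the remaining two theorems by comparison with jump functions. We let the jumps have arbitrary height, which makes the comparisons pointwise. The following standard fact shows that the height does not affect the limit.

**Lemma 1.** *Under Assumption 2, $q(Ku)/q(u)\to1$ as $u\downarrow0$, for every fixed $K\ge1$.*

**Proof:** Both quantiles tend to infinity, and $f_0/\bar F_0\ge\rho$ for some $\rho>0$ at all large arguments. Hence, for small $u$,

$$\log K=\int_{q(Ku)}^{q(u)}\frac{f_0(x)}{\bar F_0(x)}\,dx\ \ge\ \rho\,[q(u)-q(Ku)]\ \ge\ 0.$$

Divide by $q(u)$. ∎

**Proof of Theorem 2:** As in the proof of Theorem 1,

$$\sup_{F\in V_\epsilon}E_F\,\chi(Y/s)-b=(1-\epsilon)\,[E_0\,\chi(Y/s)-\delta]. \tag{6}$$

We have $B^+_\chi(\epsilon)\le s$ when this is negative and $B^+_\chi(\epsilon)\ge s$ when it is positive.

Fix $d>m$, so that $\chi(d)>0$, and take $\epsilon$ so close to $b$ that $\delta<\chi(d)$. From $\chi(d)1\{y\ge d\}\le\chi(y)\le1\{y\ge m\}$ we get

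$$\chi(d)\,\bar F_0(ds)\le E_0\,\chi(Y/s)\le\bar F_0(ms).$$

So (6) is negative for $s>q(\delta)/m$ and positive for $0<s<q(\delta/\chi(d))/d$. It follows that

$$\frac{q(\delta/\chi(d))}{d}\le B^+_\chi(\epsilon)\le\frac{q(\delta)}{m}.$$

Divide by $q(\delta)$, let $\epsilon\uparrow b$ using Lemma 1, and then let $d\downarrow m$. This gives $B^+_\chi(\epsilon)/q(\delta)\to1/m$. The same limit for $\chi_a$ is $1/a$, and hence $BR^+(\chi)=a/m$. ∎

**Proof of Theorem 3:** Write $B=B_\psi(\epsilon)$ and $s=D^+(\epsilon)$. Equation (4) says that $E_0[1-\psi((B-Y)/s)]=2\delta$. Fix $d<A$, with $d>0$ if $A>0$. For every real $u$,

$$[1-\psi(d)]\,1\{u\le d\}\le1-\psi(u)\le2\cdot1\{u\le A\}.$$

Putting $u=(B-Y)/s$ and taking expectations,

$$[1-\psi(d)]\,\bar F_0(B-ds)\le2\delta\le2\bar F_0(B-As).$$

With $K=2/[1-\psi(d)]$ and $\delta<1/K$, this becomes

$$q(K\delta)+ds\le B\le q(\delta)+As,$$

where the upper bound is vacuous if $A=\infty$. By Lemma 1, $q(K\delta)/q(\delta)\to1$ and $s/q(\delta)\to c\,BR^+(D)$. Divide by $q(\delta)$, let $\epsilon\uparrow1/2$, and then let $d\uparrow A$. ∎
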